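# Arithmetic conditions for a minimax approximation on an infinite range

Claude

*Autonomous unpublished manuscript*

A continuous function of compact support is approximated uniformly on the real line by a sum of $m\ge2$ sinusoids with free amplitudes, phases and frequencies. We consider best approximations with non-zero amplitudes and distinct positive frequencies. The necessary conditions of Curtis and Powell (1966) are imposed at the finite points where the error, or the approximation itself, reaches the maximum error in modulus. They hold at all such approximations with frequency vector $\omega$ if and only if the frequencies are rationally independent and $t\operatorname{dist}(t\omega,\mathbb Z^m)\to\infty$. This is so for almost every $\omega$ when $m\ge3$, and for no $\omega$ when $m=2$. For dependent frequencies the conditions fail on an open set of functions, even though the error stays away from its maximum outside a bounded interval.

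## 1. Introduction

Curtis and Powell (1966) gave two tests for a minimax approximation $\phi(x,\lambda)$ with $n$ parameters. If the maximum error $h^*$ occurs at $r$ points, the matrix of parameter derivatives at those points has rank less than $r$. If $r=n+1$, its minors dictate the signs of the errors. On a compact range both tests follow from the local Kolmogorov criterion (Meinardus and Schwedt, 1964; Braess, 1986).

Section 8 of their paper turns to infinite ranges, and deals first with derivatives that have limits at infinity. It then asserts that the tests survive without such limits if the error stays below some $\eta<h^*$ outside a bounded set. The reason given is that the approximation is then also best on a bounded range. Later multiplier rules for non-compact index sets, such as that of Mordukhovich and Nghia (2013), assume differentiability that is uniform in $x$.

Sinusoids with free frequencies are smooth on every bounded range, but not uniformly on the line, and an example shows the consequence. The function

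$$\sin 2\pi x+\sin 6\pi x$$

has maximum modulus $8/(3\sqrt3)=1.5396$. After any sufficiently small non-zero change in the second frequency, the supremum is nearly $2$. A best approximation may therefore be held at the ratio $1:3$ by something that is invisible at its extremal points. We shall see that this happens, so the reduction to a bounded range is not valid.

For independent frequencies the question is more delicate. Relations $k\cdot\omega=0$, with $k$ an integer vector, are available arbitrarily close by. Moving to one can lower the supremum by about $|k|^{-2}$, while the error on a bounded range changes in proportion to the distance moved. Theorems 1 and 2 settle this competition and determine exactly the frequency vectors at which the tests are valid. Theorem 3 gives the conditions that remain for dependent frequencies.

The discontinuity of the supremum is a classical consequence of Kronecker's theorem, and is familiar in delay systems (Avellar and Hale, 1980; Gumussoy and Michiels, 2011). Keeping a line away from the translates of a point is the view-obstruction problem of Cusick (1973). Lemma 2 uses Poisson summation for transference, in the manner of Banaszczyk (1993). The phases in Section 6 are uniformly well approximated in the sense studied by Kim and Liao (2019). I know of no earlier work relating these ideas to necessary conditions for best approximation.

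## 2. Notation

The range of $x$ is the real line, and

$$\phi(x,\lambda)=\sum_{j=1}^m a_j\cos2\pi(\omega_jx-\theta_j),\qquad \lambda=(a,\theta,\omega)\in\mathbb R^n,\quad n=3m,\quad m\ge2.\tag1$$

Parameter vectors that give the same function count as one approximation. Put $h(\lambda)=\sup|f-\phi(\cdot,\lambda)|$ and $M(\lambda)=\sup|\phi(\cdot,\lambda)|$. By almost periodicity, $M(\lambda)$ is also the supremum over $|x|\ge H$, for any $H$. So if $f$ tends to zero at infinity,

$$h(\lambda)\ge M(\lambda).\tag2$$

From now on $\lambda^*=(a,\theta,\omega)$ denotes the approximation under test, with $\phi^*=\phi(\cdot,\lambda^*)$ and $h^*=h(\lambda^*)$. It is *proper* if the $a_j$ are positive and the $\omega_j$ are positive and distinct. Other vectors are written $\lambda=(a',\theta',\omega')$, and increments are written $v=(\alpha,\tau,b)$. The row $D(x)$ of parameter derivatives at $\lambda^*$ is given by

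$$D(x)v=\sum_{j=1}^m\{\alpha_j\cos2\pi y_j+2\pi a_j(\tau_j-xb_j)\sin2\pi y_j\},\qquad y=x\omega-\theta.\tag3$$

If $\lambda^*$ is proper, its $n$ components are linearly independent analytic functions of $x$.

A point $\xi$ with sign $s=\pm1$ is *extremal* if $f(\xi)-\phi^*(\xi)=sh^*$ (first kind) or $-\phi^*(\xi)=sh^*$ (second kind). By (2), a point of the second kind constrains the parameters just as one of the first kind does. It represents errors that recur at infinity. The condition to be studied is:

**(C)** There are finitely many extremal points $\xi_i$, with signs $s_i$, and weights $w_i>0$, such that $\sum w_is_iD(\xi_i)=0$.

Suppose there are $r$ extremal points in all, and let $\boldsymbol D$ have rows $D(\xi_i)$. Then (C) implies that $\boldsymbol D$ has rank less than $r$. If $r=n+1$, let $\rho_k$ be $(-1)^k$ times the minor that omits row $k$. Then (C) implies that no two numbers $s_k\rho_k$ have opposite signs. These are the two tests of Curtis and Powell.

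The Euclidean distance from $y$ to the nearest integer point is $\|y\|$. Let

$$Z=\mathbb Z^m\cup\{\mathbb Z^m+(\tfrac12,\dots,\tfrac12)\},\qquad A=\sum a_j.$$

For proper $\lambda^*$, we have $|\phi^*(x)|=A$ exactly when $x\omega-\theta\in Z$.

Let $V$ be the smallest subspace that contains $\omega$ and is spanned by integer vectors, and let $U=\mathbb R^{2m}\times V$. We say that (C) holds *on $U$* if the sum in (C) annihilates $U$. By Kronecker's theorem, $\mathbb R\omega$ is dense in $V$ modulo $\mathbb Z^m$. Moreover $x\omega$ visits any given relatively open subset during every sufficiently long interval of $x$. In particular $M(\lambda^*)=A$ when $\lambda^*$ is proper and the frequencies are rationally independent.

We call $\omega$ *admissible* if its components are rationally independent and

$$t\,\|t\omega\|\to\infty\quad\text{as }t\to\infty.\tag4$$

## 3. The theorems

**Theorem 1.** Let $f$ be continuous with compact support, and let $\lambda^*$ be proper and locally best. If $\omega$ is admissible, then (C) holds. At most one extremal point is of the second kind.

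**Theorem 2.** Let $\omega$ have distinct positive components and not be admissible. There is a $C^\infty$ function of compact support whose best approximation is unique, is proper, has frequency vector $\omega$, and has exactly $n$ extremal points, with $\boldsymbol D$ non-singular. There is another such function for which there are exactly $n+1$ extremal points and two of the $s_k\rho_k$ have opposite signs. Neither example has an extremal point of the second kind.

**Theorem 3.** Let $\omega$ have distinct positive components that are rationally dependent.

(i) Let $f$ be continuous with compact support, and let $\lambda^*$ be proper and locally best, with frequency vector $\omega$ and $M(\lambda^*)<h^*$. Then (C) holds on $U$.

(ii) There are a proper $\lambda^*$ with frequency vector $\omega$, and a number $h^*>M(\lambda^*)$, with the following property. Take any distinct points $\xi_1,\dots,\xi_r$ and signs $s_i$ such that no non-zero $v\in U$ has $s_iD(\xi_i)v\ge0$ for all $i$. Then some $C^\infty$ function $f$ of compact support has $\phi^*$ as its unique best approximation, with error $h^*$ and exactly these extremal points and signs.

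(iii) Suppose that the points and signs in (ii) violate (C). Every continuous function sufficiently near $f$ in the uniform norm has best approximations. Each of them has its frequency vector in $V$, has error bounded away from its maximum outside a bounded set, and violates (C). None is locally best on a compact interval containing its extremal points.

Rounding $t\omega_1$ to an integer shows that (4) is equivalent to $q\|q\omega/\omega_1\|\to\infty$ through integers $q$. For $m=2$ this never holds, by Dirichlet's theorem. For $m\ge3$ it holds for almost every $\omega$, by the Borel–Cantelli lemma, since $\sum q^{1-m}$ converges.

For $m\ge3$ it also holds for all rationally independent algebraic frequencies. Indeed Schmidt (1970) proved that these satisfy $\|q\omega/\omega_1\|>q^{-1/(m-1)-\epsilon}$ for each $\epsilon>0$ and all large $q$. Thus, for functions of compact support, the tests are always valid at $(1,\sqrt2,\sqrt3)$, but not at $(1,\sqrt2)$ or at $(1,2,3)$.

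## 4. Lemmas used in proving the theorems

Call $v$ a *descent direction* if $sD(\xi)v>0$ at every extremal point. Suppose that the extremal points form a compact set and (C) fails. Then the origin is outside the compact convex hull of the vectors $sD(\xi)$, so the descent directions form a non-empty open set. The same holds within $U$. The first lemma is the argument of Curtis and Powell.

**Lemma 1.** Let $f$ be continuous on a compact interval $J$, with $|f-\phi^*|\le h^*$ there and $h^*>0$. Let $v$ be a descent direction. For some $c>0$ and all small $\varepsilon>0$,

$$\max_J|f-\phi(\cdot,\lambda^*+\varepsilon v)|\le h^*-c\varepsilon.$$

*Proof.* On a neighbourhood of the points where $|f-\phi^*|=h^*$, the number $D(x)v$ has the sign of the error and modulus at least $2c$, say. The modulus of the error falls there by at least $2c\varepsilon-O(\varepsilon^2)$. On the rest of $J$ it is below $h^*$ by a fixed amount. ∎

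The second lemma finds a suitable integer relation in a prescribed direction. The dual lattice of $Z$ is $K=\{k\in\mathbb Z^m:\sum k_j\text{ is even}\}$.

**Lemma 2.** Let $\omega$ be admissible, $\theta\notin\mathbb R\omega+Z$, and $b\notin\mathbb R\omega$. For every $\eta>0$ there are $k\in K$ and $\varepsilon>0$ with

$$k\cdot(\omega+\varepsilon b)=0,\qquad\|k\cdot\theta\|\ge\tfrac16,\qquad\varepsilon|k|^2<\eta.$$

*Proof.* For $T\ge1$, let $G_T$ be the symmetric linear map that multiplies $\omega$ by $1/T$ and $\omega^\perp$ by $T$. Put

$$\ell(T)=\min_{p\in Z,\ p\ne0}|G_Tp|,\qquad d(T)=\min_{p\in Z}|G_T(p-\theta)|.$$

First, $\ell(T)\to\infty$. Write $p=t\omega+y$ with $y\perp\omega$. Since $2p\in\mathbb Z^m$,

$$|G_Tp|^2\ge2|t||\omega||y|\ge|t||\omega|\,\|2t\omega\|.$$

By (4) this is large, uniformly in $T$, when $|t|$ is large. For bounded $t$, independence keeps $|y|$ away from zero, and $|G_Tp|\ge T|y|$.

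Secondly, $d(T)$ is unbounded as $T\to\infty$. Otherwise there are $R$ and $T_0$ with $d(T)\le R$ and $\ell(T)>3R$ for all $T\ge T_0$. Let $p_i$ attain $d(T)$ at $T=2^iT_0$. Since $|G_Tu|\le2|G_{2T}u|$ for every $u$, we get $|G_T(p_i-p_{i+1})|\le3R$. Hence all the $p_i$ are equal. The component of $p_0-\theta$ in $\omega^\perp$ then vanishes, contrary to hypothesis. From now on $T$ tends to infinity through a sequence on which $d(T)\to\infty$.

Let $b^\perp\ne0$ be the component of $b$ in $\omega^\perp$. Choose a smooth function $w\ge0$, not identically zero, with compact support in the non-empty open set

$$\{\kappa:\ 2|\kappa|^2<\eta,\quad0<-\kappa\cdot\omega<\kappa\cdot b^\perp\}.$$

Poisson's formula gives

$$\sum_{k\in K}w(G_T^{-1}k)\,e^{2\pi ik\cdot\theta}=\tfrac12\det G_T\sum_{p\in Z}\hat w\bigl(G_T(p-\theta)\bigr).\tag5$$

The arguments of $\hat w$ are $\ell(T)$-separated and have length at least $d(T)$. As $\hat w$ decreases rapidly, the last sum tends to zero. With $\theta$ replaced by $0$, it tends to $\hat w(0)>0$.

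So for large $T$ the weights $w(G_T^{-1}k)$ are not all zero, and the weighted mean of $\cos2\pi k\cdot\theta$ tends to zero. Some $k=G_T\kappa\in K$, with $\kappa$ in the support of $w$, therefore has $\cos2\pi k\cdot\theta\le\frac12$. This means that $\|k\cdot\theta\|\ge\frac16$. For large $T$,

$$k\cdot\omega=\kappa\cdot\omega/T,\qquad k\cdot b=T\kappa\cdot b^\perp+O(1/T)\ge\tfrac12T\kappa\cdot b^\perp,\qquad|k|\le T|\kappa|.$$

Thus $\varepsilon=-(k\cdot\omega)/(k\cdot b)$ lies in $(0,2/T^2)$, and $\varepsilon|k|^2<\eta$. ∎

The third lemma turns a local construction into a globally best approximation, with no bound on the competing frequencies.

**Lemma 3.** Let $\lambda^*$ be proper and let $h^*>0$ be given. Let $f_0$ be $C^\infty$ and tend to zero at infinity, with $|f_0-\phi^*|<h^*$ everywhere. Let $\xi_1,\dots,\xi_r$ be distinct points of $(-H,H)$, with signs $s_i$, where $r\ge1$. Suppose that $\lambda^*$ is an isolated solution of

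$$\sup_{|x|\ge H}|f_0(x)-\phi(x,\lambda)|\le h^*,\qquad s_i\{\phi(\xi_i,\lambda)-\phi^*(\xi_i)\}\ge0\quad(1\le i\le r).\tag6$$

Then there is a $C^\infty$ function $f$, equal to $f_0$ for $|x|\ge H$, whose unique best approximation is $\phi^*$. The error is $s_ih^*$ at $\xi_i$ and has smaller modulus elsewhere. Any sequence of approximations whose errors tend to $h^*$ can be given parameters that tend to $\lambda^*$.

*Proof.* Let $\mathcal N$ be a compact neighbourhood of $\lambda^*$ containing no other solution of (6). Let $I\subset(-H,H)$ be a closed interval of positive length containing no $\xi_i$.

There is a $\beta>0$ such that every sum (1) with amplitudes in $[0,4h^*]$ and $\int_I(\phi-\phi^*)^2<\beta$ can be given parameters in $\mathcal N$. To see this, take such sums tending to $\phi^*$ in $L^2(I)$, written with non-negative frequencies. Along a subsequence, each term either has convergent parameters or has frequency tending to infinity. Terms of the latter type tend weakly to zero. The limits of the others add up to $\phi^*$ on $I$, and so everywhere. As $\phi^*$ is proper, all $m$ terms must converge to its terms, in some order.

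Choose smooth functions $\chi_0,\dots,\chi_r$ with values in $[0,1]$ and disjoint supports in $(-H,H)$. Let $\chi_0=1$ on $I$, and for $i\ge1$ let $\chi_i=1$ at $\xi_i$ only. Let $g$ be a real trigonometric polynomial of period $1$ and mean zero, with $|g|<1$. Its mean square $\overline{g^2}$ can be made as near to $1$ as we wish, by using Fejér means of a square wave. Define $f=\phi^*+e$, where

$$e(x)=\Bigl(1-\sum_{i=0}^r\chi_i\Bigr)(f_0-\phi^*)+\chi_0h^*g(Nx^2)+\sum_{i=1}^r\chi_is_ih^*.$$

This has the required error curve.

Suppose that $\sup|f-\phi|\le h^*+\delta$, where $0<\delta\le h^*$. By (2), $|\phi|\le2h^*$. After terms of equal frequency are merged, the formula for Fourier coefficients bounds the amplitudes by $4h^*$. With $\psi=\phi-\phi^*$ we have

$$\psi^2\le(h^*+\delta)^2-e^2+2e\psi.$$

By van der Corput's second-derivative estimate, for each integer $j\ne0$,

$$\int_I\exp\{2\pi i(jNx^2+\nu x)\}\,dx=O(N^{-1/2})$$

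uniformly in real $\nu$. Hence, uniformly in $\phi$,

$$\int_I\psi^2\le|I|\{(h^*+\delta)^2-h^{*2}\,\overline{g^2}\}+o(1)\qquad(N\to\infty).$$

Choose $g$ and $\delta$, and then $N$, to make this less than $\beta$.

Every approximation with error at most $h^*+\delta$ now has parameters in $\mathcal N$. If its error is at most $h^*$, it satisfies (6), and so equals $\phi^*$. The last assertion follows because $\mathcal N$ is compact and $h$, being a supremum of continuous functions of $\lambda$, is lower semicontinuous. ∎

## 5. Proof of Theorem 1

We have $h^*\ge M(\lambda^*)=A$. A point $\xi$ of the second kind requires $h^*=A$ and $\xi\omega-\theta\in Z$. Two such points would make $\omega$ parallel to an integer vector, so there is at most one. All other extremal points lie in the support of $f$, and the extremal set is compact.

Suppose that (C) fails. Choose a descent direction $v=(\alpha,\tau,b)$ with $b\notin\mathbb R\omega$, and put $\lambda=\lambda^*+\varepsilon v$. Apply Lemma 1 on an interval containing the support of $f$. To obtain a contradiction, it is then enough to show that $M(\lambda)<h^*$ for some arbitrarily small $\varepsilon>0$.

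For small $\varepsilon$ we have $M(\lambda)\le A+\varepsilon\sum\alpha_j$. This settles the case $A<h^*$.

It also settles the case $A=h^*$ with $\theta\in\mathbb R\omega+Z$. There is then a point of the second kind, at which (3) gives $sD(\xi)v=-\sum\alpha_j$. So $\sum\alpha_j<0$.

Finally, let $A=h^*$ and $\theta\notin\mathbb R\omega+Z$. Take $k$ and $\varepsilon$ from Lemma 2, with $\eta$ small. Since $|k|\ge1$, both $\varepsilon$ and $\varepsilon|k|$ are less than $\eta$. For any $x$, put $y=x\omega'-\theta'$. Then $k\cdot y=-k\cdot\theta'$, while $k\cdot p$ is an integer for each $p\in Z$. Therefore

$$|k|\operatorname{dist}(y,Z)\ge\|k\cdot\theta'\|\ge\tfrac16-\eta|\tau|\ge\tfrac17.$$

The inequality $1-\cos2\pi u\ge8\|u\|^2$ gives

$$\Bigl|\sum a_j'\cos2\pi y_j\Bigr|\le\sum a_j'-8\min_ja_j'\,\operatorname{dist}(y,Z)^2.$$

Consequently

$$M(\lambda)\le A+|k|^{-2}\Bigl\{\eta\sum|\alpha_j|-\tfrac8{49}\min_ja_j'\Bigr\}.$$

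This is less than $A=h^*$ when $\eta$ is small, which completes the proof.

## 6. Proof of Theorem 2

In both cases below we take $a_j=1$ and apply Lemma 3 with $f_0=0$. The first inequality of (6) then reads $M(\lambda)\le h^*$. We also have $|\phi^*|<h^*$ everywhere, so there are no points of the second kind.

### Independent frequencies

As (4) fails, there are $t_j\to\infty$ and integer vectors $p_j\ne0$ such that $\delta_j=t_j\omega-p_j$ satisfies $|\delta_j|\le C/t_j$. The components $\delta_j^\perp$ in $\omega^\perp$ are non-zero. Pass to a subsequence with $t_{j+1}\ge2t_j$ and $|\delta_{j+1}^\perp|\le\frac13|\delta_j^\perp|$.

The sums $\sum_{j\in E}\delta_j$, for the uncountably many sets $E$ of indices, have distinct components in $\omega^\perp$. One of them therefore lies outside $\mathbb R\omega+Z$. Call it $\theta$, and put $h^*=A=m$. Then $|\phi^*|<h^*$ everywhere.

For $2t_j\le T<2t_{j+1}$, the number $x=\sum_{i\in E,\ i\le j}t_i$ satisfies

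$$0\le x\le T,\qquad\|x\omega-\theta\|\le2C/t_{j+1}\le4C/T.$$

Let $\lambda=\lambda^*+(\alpha,\tau,b)$ be near $\lambda^*$, with $b\ne0$, and take $T=|b|^{-1/2}$. Then

$$\|x\omega'-\theta'\|\le(4C+1)|b|^{1/2}+|\tau|.$$

Evaluating $\phi(\cdot,\lambda)$ at this $x$ shows that, for a constant $\gamma$,

$$M(\lambda)\ge m+\sum\alpha_j-\gamma|b|-\gamma|\tau|^2.\tag7$$

Kronecker's theorem gives (7) when $b=0$.

Next we find $n$ points and signs, with $\boldsymbol D$ non-singular, such that

$$v\ne0\ \text{ and }\ s_iD(\xi_i)v\ge0\text{ for all }i\quad\Longrightarrow\quad\sum\alpha_j>\gamma|b|.\tag8$$

For $(y,u)\in\mathbb R^m\times\mathbb R$, define the linear form

$$R_{y,u}(\alpha,\tau,\beta)=\sum_j\{\alpha_j\cos2\pi y_j+2\pi(\tau_j-u\beta_j)\sin2\pi y_j\}.$$

By (3), $D(x)v=R_{x\omega-\theta,\,x/X}(\alpha,\tau,Xb)$ for any $X>0$.

The coefficients of $R_{y,u}$ are independent analytic functions of $(y,u)$. So for any finite collection of proper subspaces, some $R_{y,u}$ lies outside all of them. We can therefore choose forms $R_i=R_{y^i,u_i}$ one at a time so that any $n$ of the forms $R_1,\dots,R_n,\sum\alpha_j$ are independent. Then $\sum\alpha_j=\sum c_iR_i$, with every $c_i\ne0$. Let $s_i$ be the sign of $c_i$.

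Where all $s_iR_i\ge0$, we have

$$\sum\alpha_j=\sum|c_i||R_i|\ge c\,|(\alpha,\tau,\beta)|$$

for some $c>0$. After $c$ is reduced, this remains true for all sufficiently close choices of the $R_i$. For large $X$, Kronecker's theorem supplies points $\xi_i=Xu_i+O(1)$ with $\xi_i\omega-\theta$ close enough to $y^i$ modulo $\mathbb Z^m$. Their rows are independent, and (8) holds once $cX>\gamma$.

Suppose that other solutions of (6) accumulate at $\lambda^*$, with limiting unit direction $v$. Then $s_iD(\xi_i)v\ge0$ for all $i$, and (7) gives $\sum\alpha_j\le\gamma|b|$. This contradicts (8), so Lemma 3 applies.

### Dependent frequencies

Now $V\ne\mathbb R^m$. Choose a small $z\in V^\perp$ such that $z\cdot k\ne0$ for every $k\in\mathbb Z^m\setminus V$. This excludes only countably many hyperplanes of $V^\perp$. Define small phases by $2\pi\sin2\pi\theta_j=z_j$, and put

$$P(y)=\sum\cos2\pi(y_j-\theta_j).$$

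Then $\phi^*(x)=P(x\omega)$ and $\nabla P(0)=z$.

The image of $V$ modulo $\mathbb Z^m$ is a closed subtorus. For small $z$, the maximum of $|P|$ on it is attained near $0$ or near $(\frac12,\dots,\frac12)$. The second possibility arises only if that point belongs to the subtorus, and translation by it merely changes the sign of $P$. Near $0$, the restriction of $P$ to $V$ is strictly concave and is stationary at $0$. Hence $M(\lambda^*)=P(0)$.

We claim that

$$\mu:=\liminf_{\lambda\to\lambda^*,\ \omega'\notin V}M(\lambda)>M(\lambda^*).\tag9$$

Take $\lambda_l\to\lambda^*$ with $M(\lambda_l)\to\mu$. Write the frequency vectors as $v_l+\varepsilon_lb_l$, where $v_l\in V$, $\varepsilon_l>0$ and $b_l$ is a unit vector in $V^\perp$. We may suppose that $b_l\to b$.

Fix a real number $u$. Along a subsequence, $(u/\varepsilon_l)v_l$ converges modulo $\mathbb Z^m$ to some $y\in V$. For every real $t$,

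$$\phi(u/\varepsilon_l+t,\lambda_l)\to P(y+ub+t\omega).$$

It follows that $|P|\le\mu$ on $V+ub$, and so on $V+\mathbb Rb$. The closure of this subspace modulo $\mathbb Z^m$ is the image of a subspace $W$, spanned by integer vectors, that strictly contains $V$. Thus

$$\mu\ge\max_W|P|.\tag{10}$$

The choice of $z$ ensures that $P$ is not stationary at $0$ on $W$. So $\mu>P(0)$, which is (9).

Choose $h^*$ strictly between $M(\lambda^*)$ and $\mu$. All solutions of (6) near $\lambda^*$ then lie in $\lambda^*+U$. If the points and signs satisfy the hypothesis of Theorem 3(ii), no limiting direction of other solutions can exist. So $\lambda^*$ is isolated, and Lemma 3 proves Theorem 3(ii).

It remains to choose the points. Put $n'=\dim U<n$. By analyticity there are $n$ points whose rows $D(\xi_i)$ are independent, and such that the restrictions to $U$ of any $n'$ of these rows are independent. The first $n'+1$ restricted rows satisfy a linear relation with no zero coefficient. Let $s_1,\dots,s_{n'+1}$ be the signs of its coefficients, and choose the other signs arbitrarily. If $v\in U$ and all $s_iD(\xi_i)v\ge0$, the relation forces the first $n'+1$ of these numbers to vanish. Hence $v=0$, as required.

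### The sign test

In either case, add a point $\xi_{n+1}$ such that all the minors $\rho_k$ are non-zero. This is possible by analyticity. Choose $s_{n+1}$ to make $s_{n+1}\rho_{n+1}$ and $s_1\rho_1$ opposite in sign. An extra inequality in (6) leaves $\lambda^*$ isolated, so Lemma 3 gives the second example.

## 7. Proof of Theorem 3

Part (ii) was proved in Section 6. For the other parts, note that if $\omega'\in V$ then

$$M(\lambda)\le\max_{y\in V}\Bigl|\sum a_j'\cos2\pi(y_j-\theta_j')\Bigr|.\tag{11}$$

The right-hand side is continuous in $(a',\theta')$ and equals $M(\lambda^*)$ at $\lambda^*$.

In (i), the extremal points form a compact subset of the support of $f$. If (C) fails on $U$, there is a descent direction in $U$. A small step along it lowers the error on the support, by Lemma 1. It also keeps $M$ below $h^*$, by (11). This contradicts local optimality.

In (iii), let $\tilde f$ be continuous, with $\Delta=\sup|\tilde f-f|$ small and positive. Its least error $\tilde h$ is within $\Delta$ of $h^*$. An approximation to $\tilde f$ with error at most $\tilde h+\Delta$ approximates $f$ within $h^*+3\Delta$. By Lemma 3, its parameters can be taken to tend to $\lambda^*$ as $\Delta\to0$. Compactness and lower semicontinuity therefore give best approximations to $\tilde f$.

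Let $\tilde\lambda$ be any one of them. By (2), applied to $f$, we have $M(\tilde\lambda)\le h^*+3\Delta<\mu$. So (9) places its frequency vector in $V$ when $\Delta$ is small. Now (11) gives $M(\tilde\lambda)\le M(\lambda^*)+o(1)$.

There are thus no points of the second kind, and outside the support of $f$ the error is bounded away from $\tilde h$. On that support the error curves converge uniformly as $\Delta\to0$. Every extremal point of $\tilde\lambda$ is therefore close to some $\xi_i$ and has the sign $s_i$. A descent direction for $\lambda^*$ remains one for $\tilde\lambda$. Hence (C) fails, and Lemma 1 gives the last assertion.

## 8. An application of the theorems

Return to $\phi^*=\sin2\pi x+\sin6\pi x$, for which $n=6$ and $V$ is the line through $(1,3)$. In (10), $W$ must be the whole plane, so $\mu=2$. We may take $h^*=7/4$. With $\zeta=(\sqrt5-2)/8$, choose the following points and coefficients.

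| $\xi_i$ | $-1$ | $-1/5$ | $-1/10$ | $0$ | $1/5$ | $11/10$ |
|---|---|---|---|---|---|---|
| $c_i$ | $\zeta$ | $1$ | $-1$ | $1-\zeta$ | $1$ | $-1$ |

These coefficients annihilate $\cos2\pi x$, $\sin2\pi x$, $\cos6\pi x$ and $\sin6\pi x$. Also

$$\sum c_i\xi_i\cos2\pi\xi_i=-\cos\tfrac\pi5-\zeta\approx-0.8385,\qquad\sum c_i\xi_i\cos6\pi\xi_i=-\cos\tfrac{3\pi}5-\zeta\approx0.2795.$$

The first number is exactly $-3$ times the second. So the coefficients also annihilate $x(\cos2\pi x+3\cos6\pi x)$, and give a relation on $U$.

The four sinusoids form a Chebyshev set on $[-\frac15,\frac15]$. Their relations on these points are therefore spanned by $c$ and by the difference of the values at $0$ and $-1$. That difference does not annihilate the fifth function. Thus $c$ is the only relation on $U$, up to scale, and $\boldsymbol D$ is non-singular.

The argument of Section 6 now gives a smooth $f$ of compact support whose unique best approximation is $\phi^*$. Its six extremal errors are $7/4$ times the signs of the $c_i$, and outside a bounded interval its error is less than $1.54$. Nevertheless the rank test rejects it.

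On $[-T,T]$, take a step of length $c'/T$ in a descent direction, with $c'$ small and fixed. The error outside the support of $f$ stays below $1.7$. By Lemma 1, the maximum error falls by at least a constant multiple of $1/T$ for all large $T$.

## 9. An extension of the counterexample

Compact support in Theorem 1 cannot be replaced by any rate of decay.

**Theorem 4.** Let $\omega$ have positive, rationally independent components, and let $\sigma$ be positive and continuous. The conclusions of Theorem 2 hold with compact support replaced by the requirements that $f\to0$ at infinity and $|f(x)|\le\sigma(x)$ for large $|x|$.

*Proof.* We may suppose that $\sigma\to0$ at infinity. Take $a_j=1$ and $h^*=m$. For each $B>0$, consider the phases $\theta$ for which some $t>B$ satisfies

$$\|t\omega-\theta\|<t^{-2},\qquad m-\phi^*(t)<\sigma(t).$$

They form a dense open set, by Kronecker's theorem, whereas $\mathbb R\omega+Z$ is meagre. By Baire's theorem, some $\theta\notin\mathbb R\omega+Z$ satisfies both inequalities at a sequence of positive points $t_j$ with $t_{j+1}>t_j+2$.

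Choose $0<\eta_j<\min\{m-\phi^*(t_j),\,t_{j+1}^{-6}\}$. Let $f_0$ consist of smooth negative bumps with minima

$$f_0(t_j)=\phi^*(t_j)-m+\eta_j.$$

Make them so narrow that $|f_0|\le\sigma$ and $|f_0-\phi^*|<m$ everywhere.

For a small increment $v\ne0$, choose $j$ with $t_j\le|v|^{-1/3}<t_{j+1}$. Then $j\to\infty$ as $v\to0$, and $\eta_j<|v|^2$. The phases at $t_j$ are within $t_j^{-2}$ of integers, and the increment changes them by $O(t_j|v|)$. Therefore

$$\phi(t_j,\lambda^*+v)-f_0(t_j)=m+\sum_i\alpha_i+O\bigl(|v|/t_j+|v|^{4/3}\bigr).$$

Any limiting direction of solutions of (6) thus has $\sum\alpha_i\le0$. The construction of the points in (8) used only the independence of the frequencies. With $\gamma=0$ it shows that $\lambda^*$ is isolated, and the proof is completed as in Section 6. ∎

## 10. Conclusion

For functions of compact support and proper sums of at least two sinusoids, Theorems 1 and 2 give the exact scope of the tests of Curtis and Powell on the real line. With independent frequencies, a valid condition can always be obtained by appending the gradient of $-\sum a_j$ as a row at infinity. That row can be omitted for every $f$ precisely when (4) holds, which requires at least three frequencies.

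With dependent frequencies, the tests can fail even when the error stays away from its maximum at infinity. In that situation one must keep only the parameter changes that preserve the integer relations. Theorem 3(ii) shows that, at suitable amplitudes and phases, every finite set of points and signs that strictly passes this reduced test actually occurs. We have not determined the strongest condition for dependent frequencies when $M(\lambda^*)=h^*$.
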